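\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator\Fix{Fix}
\DeclareMathOperator\osc{osc}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\zero{\mathbf{0}}
\def\one{\mathbf{1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{ft}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{eg}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}

\title[Supermodular games without semicontinuity]{A fixed point theorem for supermodular games without semicontinuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We extend the existence part of the Veinott--Zhou fixed point theorem to a class of correspondences that may have no increasing selection. We deduce that a supermodular game, with countably many players and arbitrary complete lattices of strategies, has a pure Nash equilibrium if best replies exist and each payoff converges along monotone sequences of the player's own strategies. No semicontinuity is required. For such games in product form on complete Boolean algebras, the existence of best replies is enough by itself. On a product of complete chains, it is enough if and only if all but finitely many of the chains have size bounded by one integer. In particular, it is not enough on the Hilbert cube.
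\end{abstract}
\maketitle

\section{Introduction}
By Tarski's theorem \cite{Tar55}, an increasing self-map of a complete lattice has a fixed point, however discontinuous it may be. Its classical applications to supermodular games nevertheless assume some continuity. Topkis \cite{Top79} and Vives \cite{Viv90} use topological upper semicontinuity of the payoffs, and Milgrom and Roberts \cite{MR90} use order upper semicontinuity. Such an assumption does two jobs. It makes the sets of best replies nonempty, and it makes them subcomplete, as the following theorem of Veinott and Zhou requires. For a correspondence $F:S\to 2^S$, we write $\Fix(F)=\{x\in S:x\in F(x)\}$. The other terms are recalled in Section \ref{sec:pre}.

\begin{ft}[{\cite{Vei92}, \cite[Theorem 1]{Zho94}}]\label{ft:Zhou}
If $F$ is an ascending self-correspondence of a complete lattice, and its values are nonempty subcomplete sublattices, then $\Fix(F)$ is a nonempty complete lattice.
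\end{ft}

Yu \cite[Theorems 1.2 and 1.3]{Yu24a} obtains the same conclusion for V-ascending correspondences whose values are chain-subcomplete, or are complete lattices in their own order, and uses this to relax the semicontinuity in Topkis's theorem. Related results are due to Calciano \cite{Cal10}, Sabarwal \cite{Sab23} and Yu \cite{Yu24b}. In all of them, the values have minimal or maximal elements which provide an increasing selection, so the existence of a fixed point reduces to Tarski's theorem.

These successive weakenings lead to the question studied here. \emph{Is the second job of semicontinuity needed at all? That is, does a supermodular game on complete lattices have a Nash equilibrium as soon as best replies exist?}

In finite dimension the answer is yes. Kukushkin \cite{Kuk09,Kuk13} shows that an ascending correspondence with nonempty values in a sublattice of a finite product of chains has an increasing selection. For discontinuous games with totally ordered strategies, see also \cite{PY17}. Duffus, Laflamme, Pouzet and Woodrow \cite{DLPW11} give further selection theorems for values that are convex sublattices. However, they also show that the lattice $2^\N$ carries an ascending correspondence with nonempty values and no fixed point. Hence, when a strategy consists of infinitely many binary decisions, ascendingness of the best replies cannot settle the question.

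\subsection*{Main results}
A real function on a complete lattice is \emph{regulated} if it has a finite limit along every monotone sequence. This limit need not be related to the value at the supremum or infimum of the sequence, so jumps in both directions are allowed. For instance, an increasing benefit minus an increasing cost is regulated.

To a set $\Phi$ of functions we attach, in Definition \ref{df:tight}, the notion of a \emph{$\Phi$-subcomplete} subset. For $\Phi=\emptyset$ it is chain-subcompleteness, and it becomes weaker as $\Phi$ grows. Thus Theorem \ref{thm:fix} contains the existence parts of Fact \ref{ft:Zhou} and of \cite[Theorem 1.2]{Yu24a}. We say that a poset $E$ has \emph{finite interpolation} if, for all finite and possibly empty $U,V\subset E$ with $U\le V$, there is $e\in E$ with $U\le e\le V$.

\begin{thm}\label{thm:fix}
Let $S$ be a complete lattice, and let $\Phi$ be a countable set of regulated functions on $S$. Let $F:S\to2^S$ be a V-ascending correspondence whose values are nonempty and $\Phi$-subcomplete. Then $F$ has a fixed point. If $F$ is ascending, then $\Fix(F)$ has finite interpolation.
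\end{thm}

The correspondences covered by Theorem \ref{thm:fix} may have no increasing selection (Example \ref{eg:nosel}), and their fixed points need not form a complete lattice (Example \ref{eg:ideal}). The main application is to supermodular games in the sense of Definition \ref{df:game}. Their strategy sets are arbitrary complete lattices, and they need not be in product form. All equilibria in this paper are pure.

\begin{thm}\label{thm:game}
Consider a supermodular game with countably many players in which best replies exist. Assume that the payoff of each player is a regulated function of her own strategy when the others all play their least strategies, and also when they all play their largest strategies. Then the set of Nash equilibria is nonempty and has finite interpolation.
\end{thm}

On many lattices of infinite dimension, supermodularity itself supplies the regularity that is needed. We call a product $\prod_{j\in J}C_j$ of complete chains \emph{narrow} if there is an integer $m$ such that $|C_j|\le m$ for all but finitely many $j\in J$. An example is $[0,1]^n\times\{0,1,2\}^{I}$, where $I$ is any set.

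\begin{thm}\label{thm:auto}
Consider a supermodular game in product form with countably many players. Assume that each strategy lattice is a complete Boolean algebra or a narrow product of complete chains. If best replies exist, then there is a Nash equilibrium.
\end{thm}

Theorem \ref{thm:auto} applies to $2^\N$, where the corresponding statement for ascending correspondences is false. Finally, the general question has a negative answer, and for products of chains we locate the boundary exactly.

\begin{thm}\label{thm:sharp}
For a product $L$ of complete chains, the following are equivalent.
\begin{enumerate}
\item\label{it:narrow} The product is narrow.
\item\label{it:NE} Every two-player supermodular game in product form on $L\times L$, with bounded payoffs and in which best replies exist, has a Nash equilibrium.
\end{enumerate}
\end{thm}

Taking $L=[0,1]^\N$, one sees that ``regulated'' cannot be replaced by ``bounded'' in Theorem \ref{thm:game}.

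\section{Preliminaries}\label{sec:pre}
We fix the terminology, prove three lemmas and give examples of $\Phi$-subcomplete sets. The axiom of choice is used freely. Complete lattices and directed sets are nonempty, and finite sets are countable. The least and largest elements of a complete lattice are denoted by $\zero$ and $\one$. The indicator function of a set $T$ is $\chi_T$. For a real function $\varphi$, put $\osc(\varphi,T)=\sup_{s,t\in T}|\varphi(s)-\varphi(t)|$.

\begin{df}
Let $T$ be a subset of a complete lattice $S$.
\begin{enumerate}
\item It is a \emph{subcomplete sublattice} if it contains $\sup_SD$ and $\inf_SD$ for every nonempty $D\subset T$. It is \emph{chain-subcomplete} if this holds whenever $D$ is a nonempty chain.
\item It is an \emph{ideal} if it is a nonempty lower set closed under $\vee$, and a \emph{filter} if it is a nonempty upper set closed under $\wedge$.
\end{enumerate}
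\end{df}

\begin{df}
A correspondence $F$ from a poset to a lattice is \emph{ascending} if
\[y\wedge y'\in F(x)\quad\text{and}\quad y\vee y'\in F(x')\]
whenever $x\le x'$, $y\in F(x)$ and $y'\in F(x')$. As in \cite{Yu24a}, it is \emph{V-ascending} if this is required only for $x<x'$.
\end{df}

\begin{df}
Let $f$ be a real function on a complete lattice.
\begin{enumerate}
\item It is \emph{supermodular} if $f(y)+f(z)\le f(y\wedge z)+f(y\vee z)$ for all $y,z$. It is \emph{submodular} if $-f$ is supermodular.
\item It is \emph{order upper semicontinuous} if $\{y:f(y)\ge c\}$ is chain-subcomplete for every $c\in\R$.
\end{enumerate}
\end{df}
The second property follows at once from the condition on upper limits along chains that bears the same name in \cite{MR90,Yu24a}. We now come to the central definition.

\begin{df}\label{df:tight}
Let $\Phi$ be a set of real functions on a complete lattice $S$.
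\begin{enumerate}
\item A down-directed set $D\subset S$ is \emph{$\Phi$-tight downwards} if, for every $\varphi\in\Phi$ and every $\epsilon>0$, there are $y\in D$ and $z\in S$ with
\[y\wedge z=\inf D\quad\text{and}\quad\osc(\varphi,[z,y\vee z])<\epsilon.\]
\item An up-directed set $D\subset S$ is \emph{$\Phi$-tight upwards} if, for every $\varphi\in\Phi$ and every $\epsilon>0$, there are $y\in D$ and $z\in S$ with
\[y\vee z=\sup D\quad\text{and}\quad\osc(\varphi,[y\wedge z,z])<\epsilon.\]
\item A set $T\subset S$ is \emph{$\Phi$-subcomplete} if it contains the infimum of each of its subsets that is $\Phi$-tight downwards, and the supremum of each of its subsets that is $\Phi$-tight upwards.
\end{enumerate}
\end{df}

The intervals $[y\wedge z,y]$ and $[z,y\vee z]$ may be pictured as opposite sides of a parallelogram. So tightness says that a tail of $D$, together with its limit, can be slid to an interval on which $\varphi$ is nearly constant.

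\begin{lm}\label{lm:basic}
An intersection of $\Phi$-subcomplete sets is $\Phi$-subcomplete. A $\Phi$-subcomplete set is $\Phi'$-subcomplete for every $\Phi'\supset\Phi$. A chain-subcomplete set contains the suprema of its up-directed subsets and the infima of its down-directed subsets, so it is $\Phi$-subcomplete for every $\Phi$.
\end{lm}
\begin{proof}
The first two assertions follow from the definition. By Iwamura's lemma (see \cite{Mar76}), an infinite directed set is the union of a chain of directed subsets of smaller cardinality. The third assertion follows by induction on the cardinality of the directed subset.
\end{proof}

\begin{lm}\label{lm:Cauchy}
Let $\varphi$ be a regulated function on a complete lattice $S$, and let $\epsilon>0$. If $D\subset S$ is up-directed, then there is $p\in D$ such that $\osc(\varphi,[p,a])<\epsilon$ for every $a\in D$ with $a\ge p$. The dual statement holds for down-directed sets.
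\end{lm}
\begin{proof}
Otherwise, there are $p_0\le p_1\le\cdots$ in $D$ with $\osc(\varphi,[p_n,p_{n+1}])\ge\epsilon$ for all $n$. Choose $z_n\in[p_n,p_{n+1}]$ with $|\varphi(z_n)-\varphi(p_n)|\ge\epsilon/3$. Then $\varphi$ has no finite limit along $p_0\le z_0\le p_1\le z_1\le\cdots$, a contradiction.
\end{proof}

Lemma \ref{lm:level} links Definition \ref{df:tight} to payoff functions.

\begin{lm}\label{lm:level}
Let $T$ be a subcomplete sublattice of a complete lattice $S$. Let $u:S\to\R$ be order upper semicontinuous, and let $v:S\to\R$ be supermodular. Suppose that $\varphi,\psi:S\to\R$ are such that $v-\varphi$ and $\psi-v$ are increasing. Then for every $c\in\R$, the set
\[W=\{y\in T:u(y)+v(y)\ge c\}\]
is $\{\varphi,\psi\}$-subcomplete.
\end{lm}
\begin{proof}
Let $D\subset W$ be $\{\varphi,\psi\}$-tight downwards, and put $w=\inf D\in T$. Given $\epsilon>0$, choose $y_0\in D$ and $z\in S$ with $y_0\wedge z=w$ and $\osc(\psi,[z,y_0\vee z])<\epsilon$. For $y\in D$ with $y\le y_0$, one has $y\wedge z=w$ and $y\vee z\in[z,y_0\vee z]$. Therefore
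\[v(y)-v(w)\le v(y\vee z)-v(z)\le\psi(y\vee z)-\psi(z)<\epsilon,\]
and so $u(y)\ge c-v(w)-\epsilon$. These elements $y$ form a down-directed set with infimum $w$. By Lemma \ref{lm:basic}, one gets $u(w)\ge c-v(w)-\epsilon$. As $\epsilon$ is arbitrary, $w\in W$.

Now let $D\subset W$ be tight upwards, with supremum $w$. Choose $y_0\in D$ and $z\in S$ with $y_0\vee z=w$ and $\osc(\varphi,[y_0\wedge z,z])<\epsilon$. For $y\in D$ with $y\ge y_0$, one has
\[v(y)-v(w)\le v(y\wedge z)-v(z)\le\varphi(y\wedge z)-\varphi(z)<\epsilon,\]
and we conclude as before.
\end{proof}

\begin{eg}\label{eg:ideal}
Let $I$ be an ideal or a filter of $S$. Then $\chi_I$ is monotone, hence regulated, and it is supermodular. By Lemma \ref{lm:level} with $u=0$ and $v=\varphi=\psi=\chi_I$, the set $I$ is $\{\chi_I\}$-subcomplete.

In particular, Theorem \ref{thm:fix} applies to the constant correspondence on $[0,1]$ with value $(0,1)=[0,1)\cap(0,1]$. It has neither a least nor a largest fixed point.
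\end{eg}

\begin{eg}
In $[0,1]^\N$, let $T_t$ be the set of sequences converging to $t\in(0,1)$. Sets of this kind occur as best replies when only the long run matters. They have no minimal or maximal element. Each $T_t$ is an intersection of ideals $\{y:\limsup y_n\le r\}$ and filters $\{y:\liminf y_n\ge r\}$ with $r\in[0,1]$ rational. So one countable set $\Phi$ of regulated functions makes all of them $\Phi$-subcomplete.
\end{eg}

\section{Proof of Theorem \ref{thm:fix}}
As in the proofs of Tarski and Zhou, we look for a fixed point as the supremum of a set of points that $F$ pushes upwards. The difficulty is that this supremum need not be such a point itself. We therefore take only the points below a ceiling $q$, and construct $q$ by meeting countably many requirements in turn, in the manner of a Baire category or fusion argument. Define
\begin{align*}
A&=\{a\in S: a\vee y\in F(x)\text{ for all }x\ge a\text{ and }y\in F(x)\},\\
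Q&=\{q\in S: q\wedge y\in F(a)\text{ for all }a\in A\cap[\zero,q]\text{ and }y\in F(a)\}.
\end{align*}
Directly from the definitions, $A$ contains $\zero$ and is closed under $\vee$, while $Q$ contains $\one$ and is closed under $\wedge$. For $q\in S$, put
\[s(q)=\sup(A\cap[\zero,q]).\]
The map $s$ is increasing, and $s(q)\le q$.

\begin{lm}\label{lm:AQ}\hfill
\begin{enumerate}
\item\label{it:succ} If $a\in A$ and $y\in F(a)$, then $a\vee y\in A\cap F(a)$.
\item\label{it:done} If $q\in Q$ and $s(q)\in A$, then $s(q)\in\Fix(F)$.
\item\label{it:lower} If $q\in Q$ and $s(q)\notin A$, then $q\wedge y\in Q$ for all $x\ge s(q)$ and $y\in F(x)$.
\end{enumerate}
\end{lm}
\begin{proof}
(\ref{it:succ}) The element $b=a\vee y$ lies in $F(a)$ because $a\in A$. If $b=a$, then $b\in A$. Otherwise, every $x\ge b$ satisfies $x>a$. As $F$ is V-ascending, $b\vee y'\in F(x)$ for every $y'\in F(x)$. Thus $b\in A$.

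(\ref{it:done}) Take $y\in F(s(q))$. Since $q\in Q$, one has $q\wedge y\in F(s(q))$. By (\ref{it:succ}), the element $b=s(q)\vee(q\wedge y)$ lies in $A\cap F(s(q))$. As $b\le q$, the definition of $s(q)$ gives $b\le s(q)$. Hence $s(q)=b\in F(s(q))$.

(\ref{it:lower}) Let $a\in A$ with $a\le q\wedge y$, and let $y'\in F(a)$. Then $a\le s(q)$ and $a\neq s(q)$, so $a<x$. Hence $y\wedge y'\in F(a)$. Since $q\in Q$, one gets $q\wedge y\wedge y'\in F(a)$.
\end{proof}

Fix $p_0\in A$ and $q_0\in Q$ with $p_0\le q_0$, for example $\zero$ and $\one$. We shall find a fixed point in $[p_0,q_0]$. Adding the zero function to $\Phi$ if necessary, choose a sequence $(\varphi_n)_{n\ge1}$ in $\Phi$ in which every member of $\Phi$ occurs infinitely often.

We construct $p_n\in A$ and $q_n\in Q$ with $p_{n-1}\le p_n\le q_n\le q_{n-1}$ by induction. The set $A\cap[p_{n-1},q_{n-1}]$ is up-directed. By Lemma \ref{lm:Cauchy}, it has an element $p_n$ such that
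\begin{equation}\label{eq:p}
\osc(\varphi_n,[p_n,a])<1/n\quad\text{for every }a\in A\cap[p_n,q_{n-1}].
\end{equation}
The set $Q\cap[p_n,q_{n-1}]$ contains $q_{n-1}$ and is closed under $\wedge$, so its image under $s$ is down-directed. By Lemma \ref{lm:Cauchy} applied to this image, there is $q_n\in Q\cap[p_n,q_{n-1}]$ such that
\begin{equation}\label{eq:q}
\osc(\varphi_n,[s(q'),s(q_n)])<1/n\quad\text{for every }q'\in Q\cap[p_n,q_n].
\end{equation}
Put $q=\inf_nq_n$. For every $n$, one has $p_n\le q$, and hence $p_n\le s(q)\le q\le q_n$.

\smallskip
\emph{We show that $q\in Q$.} Let $a\in A\cap[\zero,q]$ and $y\in F(a)$. Since $q_n\in Q$, the elements $y_n=y\wedge q_n$ lie in $F(a)$. They form a decreasing sequence with infimum $y\wedge q$. Put $z_n=(y\wedge q)\vee p_n$. From $y\wedge q\le z_n\le q$, one gets
\[y_n\wedge z_n=y\wedge q.\]
By Lemma \ref{lm:AQ} (\ref{it:succ}), one has $a\vee y_n\in A$. Thus, for $n\ge1$, the element $a_n=p_n\vee a\vee y_n$ lies in $A\cap[p_n,q_{n-1}]$. As $[z_n,y_n\vee z_n]\subset[p_n,a_n]$, it follows from \eqref{eq:p} that
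\[\osc(\varphi_n,[z_n,y_n\vee z_n])<1/n.\]
So $\{y_n:n\ge1\}$ is $\Phi$-tight downwards. Because $F(a)$ is $\Phi$-subcomplete, $y\wedge q\in F(a)$. This proves $q\in Q$.

\smallskip
\emph{We show that $s(q)\in A$.} Suppose that $s(q)\notin A$. Let $x\ge s(q)$ and $y\in F(x)$. The set
\[D=\{y\vee a:a\in A\cap[\zero,q]\}\]
is an up-directed subset of $F(x)$ with supremum $y\vee s(q)$. It contains $d_n=y\vee p_n$, and
\[d_n\vee s(q)=\sup D.\]
By Lemma \ref{lm:AQ} (\ref{it:lower}), the element $q\wedge d_n$ lies in $Q$. It also lies in $[p_n,q_n]$, and
\[s(q\wedge d_n)\le d_n\wedge s(q)\le s(q)\le s(q_n).\]
Applying \eqref{eq:q} with $q'=q\wedge d_n$, we obtain
\[\osc(\varphi_n,[d_n\wedge s(q),s(q)])<1/n.\]
So $D$ is $\Phi$-tight upwards, and therefore $y\vee s(q)\in F(x)$. Since $x$ and $y$ are arbitrary, this says that $s(q)\in A$, a contradiction.

\smallskip
By Lemma \ref{lm:AQ} (\ref{it:done}), the element $s(q)\in[p_0,q_0]$ is a fixed point.

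Finally, assume that $F$ is ascending. Then $\Fix(F)\subset A\cap Q$. Given finite sets $U\le V$ of fixed points, take $p_0=\sup U\in A$ and $q_0=\inf V\in Q$, where $\sup\emptyset=\zero$ and $\inf\emptyset=\one$. The fixed point found above lies between $U$ and $V$. \qed

\smallskip
By Lemma \ref{lm:basic} and Example \ref{eg:ideal}, we get a special case in which no real function appears.

\begin{cor}\label{cor:ideal}
Let $\mathcal C$ be a countable family of ideals and filters of a complete lattice $S$. Let $F:S\to2^S$ be V-ascending with nonempty values. If every value is the intersection of a chain-subcomplete set with some members of $\mathcal C$, then $F$ has a fixed point.
\end{cor}

\begin{rk}
Countability cannot be dropped from Corollary \ref{cor:ideal}, and hence not from Theorem \ref{thm:fix}. By \cite[Main Theorem 2]{DLPW11}, the lattice $2^\N$ has an ascending self-correspondence without fixed points whose values are nonempty convex sublattices. Each such value is the intersection of the ideal and the filter that it generates.
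\end{rk}

\section{Nash equilibria of supermodular games}
We prove Theorem \ref{thm:game} in a stronger form, which also covers semicontinuous payoffs. As in \cite{Top79,Yu24a}, the feasible profiles need not form a product. Unlike \cite{Yu24a}, we require the payoffs to be defined on the whole product.

\begin{df}\label{df:game}
A \emph{supermodular game} $(N,\{S_i\},S,\{f_i\})$ is given by
\begin{itemize}
\item a nonempty set $N$ of players;
\item a complete lattice $S_i$ for each $i\in N$;
\item a subcomplete sublattice $S$ of $X=\prod_{i\in N}S_i$ that projects onto every $S_i$;
\item functions $f_i:X\to\R$, for $i\in N$.
\end{itemize}
For every $i\in N$, we require the following two conditions.
\begin{enumerate}
\item\label{it:sm} The function $f_i(\cdot,x_{-i})$ is supermodular on $S_i$ for every $x\in X$.
\item\label{it:id} The function $f_i(\cdot,x'_{-i})-f_i(\cdot,x_{-i})$ is increasing on $S_i$ whenever $x\le x'$ in $X$.
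\end{enumerate}
The game is in \emph{product form} if $S=X$.
\end{df}

\begin{df}
For $x\in S$, put $S_i(x_{-i})=\{y\in S_i:(y,x_{-i})\in S\}$ and
\[R_i(x)=\argmax_{y\in S_i(x_{-i})}f_i(y,x_{-i}).\]
We say that \emph{best replies exist} if $R_i(x)\neq\emptyset$ for all $i\in N$ and $x\in S$. A profile $x\in S$ is a \emph{Nash equilibrium} if $x_i\in R_i(x)$ for every $i\in N$.
\end{df}

The set $S_i(x_{-i})$ is a subcomplete sublattice of $S_i$. Since the projections are onto, $\one=\sup S\in S$. Hence
\[r(x)=\inf\{x'\in S:x'\ge x\}\]
defines an increasing map $r:X\to S$. It satisfies $r(x)\ge x$, with equality for $x\in S$. The first assertion below is Topkis's monotonicity theorem (see \cite[Theorem 2.8.1]{Top98}).

\begin{lm}\label{lm:BR}
Each $R_i:S\to2^{S_i}$ is ascending. The correspondence
\[F:X\to2^X,\quad x\mapsto\prod_{i\in N}R_i(r(x))\]
is ascending, and its fixed points are exactly the Nash equilibria.
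\end{lm}
\begin{proof}
Let $x\le x'$ in $S$, $y\in R_i(x)$ and $y'\in R_i(x')$. As $S$ is a sublattice, $y\wedge y'\in S_i(x_{-i})$ and $y\vee y'\in S_i(x'_{-i})$. Therefore
\begin{align*}
0\le f_i(y,x_{-i})-f_i(y\wedge y',x_{-i})&\le f_i(y\vee y',x_{-i})-f_i(y',x_{-i})\\
&\le f_i(y\vee y',x'_{-i})-f_i(y',x'_{-i})\le0.
\end{align*}
Equality holds throughout, so $R_i$ is ascending, and so is $F$.

A Nash equilibrium is a fixed point of $F$. Conversely, let $x\in F(x)$. Then $(x_i,r(x)_{-i})\in S$ for every $i\in N$. Since $r(x)\ge x$, the infimum of these profiles is $x$. Thus $x\in S$ and $r(x)=x$, so $x$ is a Nash equilibrium.
\end{proof}

Theorem \ref{thm:game} is the case $u_i=0$ of the next result.

\begin{thm}\label{thm:sum}
Consider a supermodular game in which best replies exist. Suppose that $f_i=u_i+v_i$ for every $i\in N$, where
\begin{enumerate}
\item $u_i(\cdot,x_{-i})$ is order upper semicontinuous on $S_i$ for every $x\in X$;
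\item $v_i$ satisfies Conditions (\ref{it:sm}) and (\ref{it:id}) of Definition \ref{df:game}, and the functions $v_i(\cdot,\zero_{-i})$ and $v_i(\cdot,\one_{-i})$ are regulated;
\item $v_i=0$ for all but countably many $i\in N$.
\end{enumerate}
Then the set of Nash equilibria is nonempty and has finite interpolation.
\end{thm}
\begin{proof}
For $y\in X$, put $\varphi_i(y)=v_i(y_i,\zero_{-i})$ and $\psi_i(y)=v_i(y_i,\one_{-i})$. Then $\Phi=\{\varphi_i,\psi_i:i\in N\}$ is a countable set of regulated functions on $X$.

Fix $x\in S$ and $i\in N$. We apply Lemma \ref{lm:level} in the lattice $X$, with
\[T=\{y\in X:y_i\in S_i(x_{-i})\},\quad u(y)=u_i(y_i,x_{-i}),\quad v(y)=v_i(y_i,x_{-i}),\]
and $c=\max_T(u+v)$. The functions $v-\varphi_i$ and $\psi_i-v$ are increasing by Condition (\ref{it:id}) for $v_i$. So the set $\{y\in X:y_i\in R_i(x)\}$ is $\Phi$-subcomplete.

Every value of the correspondence $F$ in Lemma \ref{lm:BR} is a nonempty intersection of such sets. We conclude by Lemma \ref{lm:basic} and Theorem \ref{thm:fix}.
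\end{proof}

For $v_i=0$, Theorem \ref{thm:sum} is the familiar existence result under order upper semicontinuity. The next example shows that, in general, one cannot proceed by selecting increasing best replies.

\begin{eg}\label{eg:nosel}
Let $W$ be the set of finite sequences of natural numbers, and put $\Omega=W\times\N$. Take $S_1=2^\Omega$, $S_2=2^W$ and $S=S_1\times S_2$. For $\beta\in\N^\N$, write $\beta|n=(\beta(0),\dots,\beta(n-1))$, and put
\[x_\beta=\{\beta|n:n\in\N\},\qquad y_\beta=\{(\beta|n,k):n\in\N,\ k\ge\beta(n)\}.\]
Let $I\subset S_1$ be the ideal generated by the sets $y_\beta$. For $w\in W$, let $U_w\subset S_1$ be the filter of sets that contain $(w,k)$ for all but finitely many $k$. Let $D\subset S_2$ consist of the sets contained in some $x_\beta$. Choose a summable family $(\epsilon_w)_{w\in W}$ of positive numbers. Define $f_2=0$ and
\[f_1(y,x)=\chi_D(x)\chi_I(y)+\sum_{w\in x}\epsilon_w\chi_{U_w}(y).\]
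This is a supermodular game, and $f_1(\cdot,x)$ is regulated for every $x$. All the terms are maximized simultaneously, by $y_\beta$ if $x\subset x_\beta$ and by $\Omega$ if $x\notin D$. Thus Theorem \ref{thm:game} applies. The best replies to $x$ are the sets that lie in $U_w$ for all $w\in x$, and also in $I$ if $x\in D$.

Suppose that $\sigma:S_2\to S_1$ is an increasing selection of best replies. For each $w\in W$, choose $k(w)$ with $(w,k(w))\in\sigma(\{w\})$. Define $\beta$ recursively by $\beta(n)=k(\beta|n)+1$. Then $\sigma(x_\beta)$ contains $(\beta|n,\beta(n)-1)$ for every $n$. None of these points lies in $y_\beta$, and only finitely many lie in $y_\gamma$ when $\gamma\ne\beta$. Hence $\sigma(x_\beta)\notin I$, although $x_\beta\in D$. So no such $\sigma$ exists.
\end{eg}

\section{Proof of Theorem \ref{thm:auto}}
We show that on certain lattices, every supermodular function $f$ that is bounded above is regulated. It is convenient to work with $\ell=\sup f-f$, which is nonnegative and submodular. Any such function satisfies
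\begin{equation}\label{eq:subadd}
\ell(y\vee z)\le\ell(y)+\ell(z)\quad\text{and}\quad\ell(y\wedge z)\le\ell(y)+\ell(z).
\end{equation}
Bounded submodular functions on set algebras are known to have bounded variation along chains; see Lov\'asz \cite[Sec.~3.3]{Lov23}. On a complete algebra, a gliding hump argument removes the assumption of an upper bound.

\begin{lm}\label{lm:Boole}
A nonnegative submodular function $\ell$ on a complete Boolean algebra $B$ is regulated and bounded.
\end{lm}
\begin{proof}
We first show that $\ell$ is bounded on every pairwise disjoint sequence $(b_n)$. Otherwise, we may assume $\ell(b_n)\to\infty$. Partition $\N$ into infinite sets $N_k$, $k\in\N$, and put $u_k=\sup_{n\in N_k}b_n$. Choose $n_k\in N_k$ with $\ell(b_{n_k})>\ell(u_k)+k$, and put $w=\sup_kb_{n_k}$. Then $w\wedge u_k=b_{n_k}$. By \eqref{eq:subadd}, one has $\ell(w)>k$ for every $k$, which is absurd.

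Let $(c_n)$ be an increasing sequence. Put $b_n=c_{n+1}\setminus c_n$ and $\delta_n=\ell(c_{n+1})-\ell(c_n)$. For $a\le c_n$, submodularity applied to $a\vee b_n$ and $c_n$ gives $\ell(a\vee b_n)\ge\ell(a)+\delta_n$. By induction,
\[\ell\Big(\sup_{n\in E}b_n\Big)\ge\sum_{n\in E}\delta_n\quad\text{for every finite }E\subset\N.\]
Write $\delta_n^+=\max(\delta_n,0)$. If $\sum_n\delta_n^+=\infty$, then there are pairwise disjoint finite sets $E_k$ with $\sum_{n\in E_k}\delta_n\ge k$. This contradicts the first paragraph. Hence $\sum_n\delta_n^+<\infty$. The sequence $\ell(c_n)-\sum_{k<n}\delta_k^+$ is decreasing and bounded below, so $\ell(c_n)$ converges. For decreasing sequences, apply this to $b\mapsto\ell(\one\setminus b)$. Thus $\ell$ is regulated.

Suppose that $\ell$ is unbounded, and put $a_0=\one$. If $\ell$ is unbounded on $[\zero,a_n]$, choose $e_n\le a_n$ with $\ell(e_n)>n$. By \eqref{eq:subadd}, one can choose $a_{n+1}\in\{e_n,a_n\setminus e_n\}$ such that $\ell$ is unbounded on $[\zero,a_{n+1}]$. If $a_{n+1}=e_n$ for infinitely many $n$, then these $e_n$ form a decreasing sequence along which $\ell$ tends to infinity. Otherwise, the $e_n$ with $n$ large are pairwise disjoint. Both cases have been excluded above.
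\end{proof}

For $m\ge2$, let $[m]$ be the chain $\{0,1,\dots,m-1\}$. For $m=2$, the next lemma is the random set bound of Feige, Mirrokni and Vondr\'ak \cite{FMV11}.

\begin{lm}\label{lm:average}
Let $h$ be a nonnegative submodular function on $[m]^n$, where $n$ is finite. Then $\max h$ is at most $m^2$ times the average of $h$.
\end{lm}
\begin{proof}
For each $t\in[m]$, there is an $m\times m$ matrix $M_t$ in which every element of $[m]$ occurs exactly $m$ times, and such that
\[\max_\alpha\min_\beta M_t(\alpha,\beta)=t.\]
For $t=0$, let every row be $(0,1,\dots,m-1)$. For $t>0$, fill one row with $t$, and place the remaining entries so that each other row contains a $0$.

Index the rows and columns by $\mathbb Z/m\mathbb Z$. Let $\xi_1,\eta_1,\dots,\xi_n,\eta_n$ be independent and uniformly distributed in $\mathbb Z/m\mathbb Z$. Given $e\in[m]^n$, define random points $Y^{\alpha\beta}\in[m]^n$ by
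\[Y_j^{\alpha\beta}=M_{e_j}(\alpha+\xi_j,\beta+\eta_j).\]
Each $Y^{\alpha\beta}$ is uniformly distributed in $[m]^n$, and $e=\bigvee_\alpha\bigwedge_\beta Y^{\alpha\beta}$ always holds. By \eqref{eq:subadd}, one has $h(e)\le\sum_{\alpha,\beta}h(Y^{\alpha\beta})$. Now take expectations.
\end{proof}

For a complete Boolean algebra $B$, let $B_m$ be the lattice of continuous maps from the Stone space of $B$ to $[m]$. It is distributive and isomorphic to its dual. It is complete, being isomorphic to the lattice of decreasing $(m-1)$-tuples in $B$. One has $B_2\cong B$, and $B_m\cong[m]^J$ for $B=2^J$.

\begin{lm}\label{lm:Post}
Let $L$ be a complete lattice which is the image of some $B_m$ under a lattice homomorphism. Then every nonnegative submodular function $\ell$ on $L$ is regulated.
\end{lm}
\begin{proof}
A monotone sequence in $L$ lifts to a monotone sequence in $B_m$, by taking finite joins or meets of preimages. So we may assume $L=B_m$.

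Identify $B$ with the algebra of clopen sets of its Stone space. For $t\in[m]$, the function $b\mapsto\ell(t\chi_b)$ is bounded on $B$ by Lemma \ref{lm:Boole}. Every $y\in L$ is the join of the $m$ elements $t\chi_{y^{-1}(t)}$. By \eqref{eq:subadd}, there is $M\in\R$ with $\ell\le M$.

By duality, it suffices to consider an increasing sequence $(c_n)$. Put
\[H=\bigcup_n[\zero,c_n],\qquad\lambda_n=\inf\{\ell(z):z\in H,\ z\ge c_n\}.\]
The numbers $\lambda_n$ increase to some $\lambda\in[0,M]$, and $\liminf\ell(c_n)\ge\lambda$. We prove that $\ell(c_n)\to\lambda$. Otherwise, there is $\epsilon>0$ with $\ell(c_n)\ge\lambda+\epsilon$ for infinitely many $n$.

Fix an integer $K\ge1$, and put $g=\ell-\lambda+1/K$. Choose $n_0$ with $\lambda_{n_0}>\lambda-1/K$. Every element of $H$ lies below an element of $H$ at which $g<2/K$, and also below one at which $g\ge\epsilon$. So there is a chain
\[c_{n_0}\le d_0\le e_1\le d_1\le\dots\le e_K\le d_K\]
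in $H$ with $g(d_k)<2/K$ and $g(e_k)\ge\epsilon$ for all $k$. On $[d_0,d_K]$, one has $0\le g\le M+1$.

Define lattice homomorphisms from $L$ to $[d_0,d_K]$ by
\[\sigma_k(y)=(y\vee d_0)\wedge d_k,\qquad\pi_k(y)=(y\vee d_{k-1})\wedge d_k.\]
For $1\le k\le K$, one has $\sigma_k(y)\vee d_{k-1}=\pi_k(y)$ and $\sigma_k(y)\wedge d_{k-1}=\sigma_{k-1}(y)$. By submodularity,
\[g(\pi_k(y))\le g(\sigma_k(y))-g(\sigma_{k-1}(y))+2/K.\]
Summing over $k$, we get
\begin{equation}\label{eq:blocks}
\sum_{k=1}^Kg(\pi_k(y))\le M+3\quad\text{for every }y\in L.
\end{equation}

Take a finite partition of the Stone space into nonempty clopen sets on which $e_1,\dots,e_K$ are constant. The maps that are constant on each part form a sublattice $L'$, isomorphic to a finite power of $[m]$. On $L'$, the function $g\circ\pi_k$ is nonnegative and submodular, and its value at $e_k$ is $g(e_k)\ge\epsilon$. By Lemma \ref{lm:average}, its average is at least $\epsilon/m^2$. Averaging \eqref{eq:blocks} over $L'$ gives $K\epsilon/m^2\le M+3$. This fails for large $K$.
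\end{proof}

Arbitrary chains need a different treatment, since every function on a chain is supermodular. Lemma \ref{lm:Kuk} is a form of Kukushkin's selection theorem \cite{Kuk09,Kuk13}. We include the short proof.

\begin{lm}[Kukushkin]\label{lm:Kuk}
Let $X$ be a poset, $K$ a finite product of chains and $L$ a lattice. Let $G:X\to2^{K\times L}$ be ascending with nonempty values. Then there is an increasing map $\kappa:X\to K$ such that $x\mapsto G(x)\cap(\{\kappa(x)\}\times L)$ is ascending with nonempty values.
\end{lm}
\begin{proof}
By induction on the number of factors, we may assume that $K$ is a chain. Fix an auxiliary well-ordering of $K$. Let $\kappa(x)$ be the first element of the projection of $G(x)$ to $K$. Suppose that $x\le x'$ and $\kappa(x)>\kappa(x')$. As $G$ is ascending, both elements lie in the projection of $G(x)$ and in that of $G(x')$. Then each precedes the other in the well-ordering, a contradiction. So $\kappa$ is increasing. The new correspondence is the intersection of two ascending ones, hence is ascending.
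\end{proof}

\begin{thm}\label{thm:KL}
Consider a supermodular game in product form with countably many players, in which best replies exist. Suppose that $S_i=K_i\times L_i$ for every $i\in N$, where $K_i$ is a finite product of complete chains and $L_i$ is as in Lemma \ref{lm:Post}. Then there is a Nash equilibrium.
\end{thm}
\begin{proof}
Apply Lemma \ref{lm:Kuk} to $R_i$. One gets an increasing map $\kappa_i:X\to K_i$ such that $R_i'(x)=R_i(x)\cap(\{\kappa_i(x)\}\times L_i)$ is ascending with nonempty values. For $y\in X$, let $\bar y_i$ be the component of $y_i$ in $L_i$, and put
\[\varphi_i(y)=f_i((\zero,\bar y_i),\zero_{-i}),\qquad\psi_i(y)=f_i((\one,\bar y_i),\one_{-i}).\]
As functions of $\bar y_i$, these are supermodular. They are bounded above because best replies exist. By Lemma \ref{lm:Post}, the countable set $\Phi=\{\varphi_i,\psi_i:i\in N\}$ consists of regulated functions.

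Fix $x\in X$ and $i\in N$. Put
\[T=\{y\in X:y_i\in\{\kappa_i(x)\}\times L_i\},\qquad v(y)=f_i((\kappa_i(x),\bar y_i),x_{-i}).\]
For $z\le z'$ in $L_i$, the difference $f_i((k,z'),x_{-i})-f_i((k,z),x_{-i})$ is increasing in $k$ and in $x_{-i}$, by the two conditions of Definition \ref{df:game}. Hence $v-\varphi_i$ and $\psi_i-v$ are increasing. By Lemma \ref{lm:level} with $u=0$, the set
\[\argmax_Tv=\{y\in X:y_i\in R_i'(x)\}\]
is $\Phi$-subcomplete. By Theorem \ref{thm:fix}, the correspondence $x\mapsto\prod_iR_i'(x)$ has a fixed point, which is a Nash equilibrium.
\end{proof}

A complete Boolean algebra $B$ is isomorphic to $B_2$. A product of nonempty chains of size at most $m$, indexed by $J$, is a homomorphic image of $[m]^J$. Thus Theorem \ref{thm:auto} follows from Theorem \ref{thm:KL}.

\begin{rk}
If $B$ is the measure algebra of a probability space, then $B_m$ is the lattice of measurable maps to $[m]$, modulo null sets. So Theorem \ref{thm:KL} also covers the strategy lattices of Bayesian games with finitely many totally ordered actions and arbitrary type spaces.
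\end{rk}

\section{Proof of Theorem \ref{thm:sharp}}
By Theorem \ref{thm:auto}, Condition (\ref{it:narrow}) implies Condition (\ref{it:NE}). Assume that $L=\prod_{j\in J}C_j$ is not narrow. Then there are distinct indices $j_1,j_2,\dots$ with $|C_{j_n}|\ge n+1$. Each $C_{j_n}$ admits an increasing map onto a chain with $n+1$ elements. So there is a lattice homomorphism from $L$ onto
\[P=\prod_{n\ge1}\Big\{0,\frac1n,\frac2n,\dots,1\Big\}.\]
Pulling back a supermodular game on $P\times P$ along this map gives a supermodular game on $L\times L$. Its best replies and equilibria are the preimages of those of the original game. Hence we may assume $L=P$.

Fix a nonprincipal ultrafilter $\mathcal U$ on the positive integers. Call $y,y'\in P$ equivalent if $\{n:y_n=y_n'\}\in\mathcal U$, and write $[y]$ for the class of $y$. One of the sets $\{n:y_n\le y_n'\}$ and $\{n:y_n\ge y'_n\}$ belongs to $\mathcal U$. Therefore
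\[\{[y\wedge y'],[y\vee y']\}=\{[y],[y']\}\quad\text{for all }y,y'\in P.\]
It follows that \emph{every function of $[y]$ is supermodular on $P$.}

The function $\theta(y)=\lim_{\mathcal U}y_n$ is increasing and depends only on $[y]$. For each $t\in[0,1]$, at least two classes satisfy $\theta=t$. Indeed, there are $y,y'\in P$ such that, for every $n$, the numbers $y_n$ and $y'_n$ are distinct and at distance at most $1/n$ from $t$.

Enumerate the pairs $(n,k)$ with $1\le k\le n$ as $(n_l,k_l)_{l\ge1}$, and put
\[\rho(y)=\sum_{l\,:\,y_{n_l}\ge k_l/n_l}3^{-l}.\]
The map $\rho:P\to[0,1]$ is increasing and injective. Call a class \emph{forbidden} if it contains an element $y$ with $\theta(y)=\rho(y)$. As $\rho$ is injective, for each $t\in[0,1]$ at most one forbidden class satisfies $\theta=t$. So some class with $\theta=t$ is not forbidden.

Let $Z\subset P$ be the union of the forbidden classes. Player 1 chooses $y\in P$, player 2 chooses $z\in P$, and their payoffs are
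\[f_1(y,z)=-(\theta(y)-\theta(z))^2-\chi_Z(y),\qquad f_2(y,z)=-(\theta(z)-\rho(y))^2.\]
They are bounded. Each depends on the player's own strategy only through its class, so Condition (\ref{it:sm}) of Definition \ref{df:game} holds. The only terms involving both strategies are $2\theta(y)\theta(z)$ and $2\rho(y)\theta(z)$. They are products of increasing functions, so Condition (\ref{it:id}) holds.

Both payoffs are at most $0$. Against any $z$, player 1 obtains $0$ by choosing $y\notin Z$ with $\theta(y)=\theta(z)$. Against any $y$, player 2 obtains $0$ by choosing $z$ with $\theta(z)=\rho(y)$. So best replies exist, and a Nash equilibrium $(y,z)$ would satisfy
\[\theta(y)=\theta(z)=\rho(y)\quad\text{and}\quad y\notin Z.\]
This contradicts the definition of $Z$. Hence the game has no Nash equilibrium. \qed

\section{Conclusion}
Once best replies exist, semicontinuity can be replaced by convergence of the payoffs along monotone sequences, for countably many players and on arbitrary complete lattices. For games in product form on complete Boolean algebras or narrow products of chains, no replacement is needed. On every other product of complete chains, some further assumption is indispensable.

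We leave two questions open. Lemma \ref{lm:level} uses the supermodular inequality numerically, and we do not know whether Theorem \ref{thm:game} holds for quasisupermodular games with the single crossing property. We also do not know whether Theorems \ref{thm:game} and \ref{thm:auto} hold for uncountably many players.

\end{document}
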